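# Gaps in Price, Not Gaps in Demand: Minimax Regret in Offline Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with $L$ units and $T$ periods must learn a pricing policy from $N$ past seasons in which the optimal prices may never have been posted. Demand is assumed only to decrease stochastically in price. Bian, Wang and Qi (2024) bound the regret of pessimism in this model by adding, over all periods, the widths of the identified intervals for demand. We prove a stronger bound. It charges an unobserved price only for its revenue advantage over a lottery of observed prices with no larger mean demand, plus a single charge of the order of the largest one-period demand $B$. If the logging policy puts mass $\gamma$ within distance $h$ below each optimal price, the minimax regret is
$$\min\Big\{L,\ hL+\sqrt{BLT/(N\gamma)}+(B-1)\mathbf 1\{h>0\}\Big\}$$
up to a logarithmic factor, for $B\le L\le BT/2$. We also find the minimax rate for uniformly logged continuous prices. Finally, when any price in an interval may be posted, pessimism is within a logarithmic factor of the minimax regret on every identified set. That factor is nearly best possible.

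**Keywords:** Offline dynamic pricing; Partial identification; Pessimism; Minimax regret; Batch demand

## 1 Introduction

Sales records usually contain few of the prices that a firm could charge. A policy learned from such records faces sampling error at the prices that were tried. It also faces ambiguity at the other prices, and more data of the same kind will not remove it.

Bian, Wang and Qi (2024), henceforth BWQ, formulated this problem for a finite inventory. They use monotonicity to bracket the demand distribution at an unobserved price between those at its observed neighbors. Their main theorem charges the width of that bracket each time the optimal policy posts an unobserved price. If demand falls sharply between two observed prices, the bound grows linearly in the horizon, however close the two prices are.

We show that most of this charge is unnecessary. A seller can match the mean demand of a missing price by moving between observed prices. She cannot match its distribution, and with limited stock the distribution matters. Our main technical result is that feedback keeps the total cost of this mismatch to the order of one period's demand, whatever the length of the season.

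***Managerial insights.*** A price history should be judged by how close it comes, from below, to the prices that matter. When prices can be set freely, no method of gambling on untried prices improves the worst-case regret of a cautious policy by more than a logarithmic factor, apart from sampling error.

### 1.1 Main Results and Contributions

First, Theorem 1 gives two regret bounds for one pessimistic policy, under the assumptions of BWQ. One implies their bound. The other replaces their demand widths by the height of the revenue curve above a concave envelope of the observed points. Without any smoothness, the total identification cost is then $O(hL+B-1)$ for price gaps of size $h$.

Second, Theorem 2 gives lower bounds that match in $h,L,B,T,N$ and $\gamma$ at once, up to a logarithm in the sampling term. Even when the optimal prices are covered, the factor $LT$ in the bound of BWQ becomes $\sqrt{BLT}$. The theorem also treats continuous prices, which BWQ leave open.

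Third, Theorem 3 compares pessimism with all randomized, history-dependent policies on each identified set. For an interval of prices, it determines the minimax regret up to a logarithmic factor.

### 1.2 Related Literature

***Offline RL.*** Our policy modifies the refined pessimistic method of BWQ, which builds on Jin, Yang and Wang (2021) and is a robust dynamic program in the sense of Iyengar (2005). Variance-sensitive confidence bounds are standard in this area (Yin and Wang, 2021). Gundem and Qi (2025) study offline pricing and ordering with censored, dependent demand. We know of no earlier improvement of the identification term of BWQ.

***Dynamic pricing.*** For unit demands, the role of the concave envelope of revenue goes back to Gallego and van Ryzin (1994) and Feng and Xiao (2000). Its slopes are the ironed virtual values of Myerson (1981) and Bulow and Roberts (1989). Fluid approximations in the style of Gallego and van Ryzin lose a term of order $\sqrt L$, which Proposition 1 avoids. For deterministic demand, that proposition is a rounding statement of Shapley–Folkman type (Starr, 1969). Coupling a policy with a better-informed benchmark is familiar from Arlotto and Gurvich (2019) and Vera and Banerjee (2021). Their constants depend on the arrival distribution, whereas ours depends only on $B$.

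For a single unit and observed valuations, Guo et al. (2021) and Jin, Kesselheim, Ma and Singla (2024) obtain the rate $\sqrt{T/N}$. Our sampling lower bound follows the latter in hiding one bit in each period. The cube-root rate for continuous prices corresponds to the online rate of Kleinberg and Leighton (2003).

***Partial identification.*** Static problems are treated by Manski (2007), Bergemann and Schlag (2008), and Bahamou, Besbes and Mouchtaki (2024). The last paper computes near-optimal one-period prices from demand at finitely many historical prices. For general uncertain Markov decision processes, minimizing worst-case regret is NP-hard (Engelen et al., 2026).

Section 2 states the model and the baseline bound. Section 3 develops the envelope comparison, and Section 4 presents the policy and the theorems. Section 5 gives examples and Section 6 concludes. Proofs are in the supplement.

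## 2 Models and Assumptions

### 2.1 Background

The seller starts with $X_1\in\{0,\dots,L\}$ units. In period $t\le T$ she posts $A_t\in\mathcal A$, faces integer demand $D_t$, earns $A_t\min(D_t,X_t)$, and keeps $X_{t+1}=(X_t-D_t)^+$. The set $\mathcal A$ is a finite subset of $[0,1]$ or the whole interval, scaled so that the top price is $1\in\mathcal A$.

The data are $N$ independent seasons $(X_{i,t},A_{i,t},D_{i,t})_{t\le T}$ generated by a behavior policy, which may depend on the history. A price is *logged* at $t$ if it equals some $A_{i,t}$. We write $N_t(I)=\#\{i:A_{i,t}\in I\}$. Both assumptions below are those of BWQ.

**Assumption 1.** Conditionally on $A_t$, the demand $D_t$ is independent of the inventory and of all earlier periods.

**Assumption 2.** For all $t$ and $d$, the tail $p_t(d|a)=\Pr(D_t\ge d\mid A_t=a)$ is nonincreasing in $a$.

Let $B\le L$ be a known bound on demand. This is no restriction: one may always replace $D_t$ by $D_t\wedge L$ and take $B=L$. The mean demand is $m_t(a)=\sum_{d=1}^Bp_t(d|a)$.

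Let $J(\pi)$ be the expected revenue of a policy and $J^*=\sup_\pi J(\pi)$. The regret of $\pi$ is $J^*-J(\pi)$. We call a deterministic Markov policy a *comparator*. Each comparator uses finitely many prices. The supremum over comparators is $J^*$, and it is attained when $\mathcal A$ is finite.

Write $\Delta V(x)=V(x)-V(x-1)$, and call $V$ *admissible* if $0\le\Delta V\le1$. Let $\Theta$ be the set of $\theta=(p_d,\rho_d)_{d\le B}$ with $1\ge p_1\ge\dots\ge p_B\ge0$ and $0\le\rho_d\le p_d$. If $D$ has tails $(p_d)$, define
$$(\mathcal B^\theta V)(x)=\sum_{d\le x\wedge B}\rho_d+\mathbb EV((x-D)^+)=V(x)+\sum_{d\le x\wedge B}\big[\rho_d-p_d\,\Delta V(x-d+1)\big].\tag{1}$$
The Bellman operator of price $a$ corresponds to $\theta_t(a)=(p_t(d|a),\,a\,p_t(d|a))_d$.

The operator $\mathcal B^\theta$ is monotone. It preserves admissibility, since the increment of (1) at $x$ is $\rho_x+\mathbb E[\Delta V(x-D);D<x]$, with $\rho_x=0$ for $x>B$. For admissible $V$, posting price $1$ is at least as good as closing for the period: $\mathcal B^{\theta_t(1)}V\ge V$.

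### 2.2 The Baseline Bound and Its Limitations

Let $a^l\le a\le a^u$ be the nearest logged prices, so that both equal $a$ if $a$ is logged. Theorem 1 of BWQ states that, with high probability, their refined pessimistic policy has regret of order at most
$$\sum_{t=1}^T\mathbb E^{\pi^*}\Bigg[\sum_{d=1}^{X_t}\big\{p_t(d|A_t^l)-p_t(d|A_t^u)\big\}+X_t\sqrt{\frac{\log N}{N_t(\{A_t^l\})}}+X_t\sqrt{\frac{\log N}{N_t(\{A_t^u\})}}\Bigg].\tag{2}$$
Here we have undone their change of measure and displayed the inventory factor from their proof. A missing lower or upper neighbor is given tail $1$ or $0$, respectively, and no square-root term.

The first term of (2) ignores the distance between prices. It can exceed the largest regret compatible with the data by an arbitrary factor (Example 1). The other terms can be as large as $LT$ times the sampling error.

**Remark 1.** Theorem 2 of BWQ asserts the same bound for their opportunistic rule, but this cannot hold as stated. Take $T=L=1$ and $\mathcal A=\{1/2,1\}$, with purchase probability $0.1$ at both prices, and log only price $1$. The worst-case regrets of the two prices approach roughly $0.05$ and $0.4$. The rule therefore posts $1/2$ and loses $0.05$, although the optimal price is covered. Their Example 5 describes the same behavior. We use their Theorem 1 as the baseline.

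## 3 A Revenue Envelope Framework

### 3.1 Motivations

Replacing an unlogged price by a slightly lower logged one loses little per unit, but it may sell far too many units. A lottery between the lower price and closing restores the mean demand. If $B=1$, it restores the whole distribution. If $B>1$, it can add variance in every period, and uncorrected fluctuations move the inventory by order $\sqrt T$. We now show that a seller who reacts to her inventory does not pay for these fluctuations.

### 3.2 Comparison of Menus

An *option* $c$ consists of a reward $r_c$ and the law of a demand $D_c\in\{0,\dots,B\}$, whose mean satisfies $m_c\ge r_c$. A *menu* $\mathcal C$ is a finite set of options that includes the null option $r=D=0$. Its *envelope* is
$$\operatorname{env}_{\mathcal C}(m)=\max\Big\{\sum_cw_cr_c:\ w\text{ a probability vector},\ \sum_cw_cm_c\le m\Big\},\qquad m\ge0.$$
This function vanishes at $0$ and is concave and piecewise linear, with slopes in $[0,1]$. Each kink is a point $(m_c,r_c)$.

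Given menus $\mathcal C_1,\dots,\mathcal C_T$, consider the problem in which overselling costs $1$ per unit:
$$U^{\mathcal C}_{T+1}(x)=\min(x,0),\qquad U^{\mathcal C}_t(x)=\max_{c\in\mathcal C_t}\big\{r_c+\mathbb EU^{\mathcal C}_{t+1}(x-D_c)\big\},\qquad x\in\mathbb Z.$$

**Proposition 1.** *For each $t$, let $\mathcal C_t$ and $\mathcal C'_t$ be menus whose demand laws, taken together, are totally ordered by stochastic dominance. Suppose that $r_c\le\operatorname{env}_{\mathcal C_t}(m_c)$ for all $c\in\mathcal C'_t$. Let $b\in\{1,\dots,B\}$, and let $\tau_t\ge\mathbb E(D_c-b)^+$ for all $c\in\mathcal C_t\cup\mathcal C_t'$. Then, for every $x$,*
$$U_1^{\mathcal C'}(x)\le U_1^{\mathcal C}(x)+2\Big(b-1+\sum_{t=1}^T\tau_t\Big).$$

With $b=B$, the loss is at most $2(B-1)$. No stationarity or nondegeneracy is needed, and the value functions need not be concave.

The proof introduces a relaxed seller who sees demand before acting and may serve any part of it. The actual seller uses as her bid price the midpoint of two marginal values of the relaxed problem. This keeps the two inventories within $b-1$ units of each other. Each loss she incurs is matched by a rise in the curvature of the relaxed value function along the relaxed path, and that curvature is bounded.

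For the pricing model, we use the *effective batch size*
$$\omega=\min_{1\le b\le B}\Big\{b-1+\sum_{t=1}^T\sup_{a\in\mathcal A}\sum_{d>b}p_t(d|a)\Big\}\le B-1.\tag{3}$$

## 4 A Pessimistic Strategy and Its Optimality

### 4.1 A Pooled Pessimistic Strategy

A *block* at time $t$ is an interval $I=[l,u]$ whose endpoints are logged at $t$. We allow $l=u$. To *play* $I$ is to post $A_{i,t}$ for a uniformly random $i$ with $A_{i,t}\in I$. Its parameter
$$\theta_t(I)=(p_t(d|I),\rho_t(d|I))_d$$
is the average of $\theta_t(A_{i,t})$ over these $i$. Put $m_t(I)=\sum_dp_t(d|I)$ and $r_t(I)=\sum_d\rho_t(d|I)$.

Let $\widehat p_d$ and $\widehat\rho_d$ be the averages of $\mathbf 1\{D_{i,t}\ge d\}$ and $A_{i,t}\mathbf 1\{D_{i,t}\ge d\}$ over the block. Fix $\delta\in(0,1]$, and set $\iota=\log(4BTN^2/\delta)$ and $z=\iota/N_t(I)$. Define
$$\Omega_t(I)=\Big\{\theta\in\Theta:\ |p_d-\widehat p_d|\vee|\rho_d-\widehat\rho_d|\le\sqrt{2\widehat p_dz}+4z\ \text{ for all }d\Big\}.$$

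> **Algorithm 1 (pooled pessimistic policy $\widehat\pi$).** Set $\widehat V_{T+1}=0$. For $t=T,\dots,1$ and $x=0,\dots,L$:
> 1. For each block $I$, compute $\widehat Q_t(x,I)=\min_{\theta\in\Omega_t(I)}(\mathcal B^\theta\widehat V_{t+1})(x)$.
> 2. Set $\widehat Q_t(x,\emptyset)=\widehat V_{t+1}(x)$.
> 3. Let $\widehat V_t(x)$ be the largest of these values, and play a maximizer. To play $\emptyset$, post price $1$.

The algorithm solves $O(TLN^2)$ linear programs with $2B$ variables each. We measure its sampling error by
$$e_t(I,x)=\sum_{d\le x\wedge B}\Big(6\sqrt{p_t(d|I)z}+13z\Big),\qquad e_t(I):=e_t(I,B)\le6\sqrt{Bm_t(I)z}+13Bz.$$
For $I=\emptyset$, both $\theta_t(I)$ and $e_t$ are zero.

**Lemma 1.** *With probability at least $1-\delta$, the following hold for all $t$ and $x$:*

1. *$\widehat V_t$ is admissible and $\widehat V_t(0)=0$.*
2. *$J(\widehat\pi)\ge\mathbb E\widehat V_1(X_1)$.*
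3. *$\widehat V_t(x)\ge(\mathcal B^{\theta_t(I)}\widehat V_{t+1})(x)-e_t(I,x)$ for every block $I$ and for $I=\emptyset$.*

Two quantities measure how well the data substitute for a price $a$. The first is
$$\zeta_t(x,a)=\min_I\Big\{a\sum_{d\le x\wedge B}\big[p_t(d|a)-p_t(d|I)\big]+e_t(I,x)\Big\},$$
where $I$ ranges over $\emptyset$ and the blocks contained in $[a,1]$.

For the second, choose any family $\mathcal M_t$ of pairwise disjoint blocks. Let $\mathcal C_t$ be the menu consisting of the null option and, for each $I\in\mathcal M_t$, the demand law of $I$ with reward $r_t(I)-e_t(I)$. Let $\mathcal C_{t,a}$ be this menu without the block, if any, that contains $a$ in its interior. Define
$$\kappa_t(a)=a\,m_t(a)-\operatorname{env}_{\mathcal C_{t,a}}\big(m_t(a)\big).$$
This is the revenue advantage of $a$ over the best lottery of these blocks that uses no more stock on average, after deducting sampling error from the blocks. It may be negative.

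**Theorem 1.** *Under Assumptions 1 and 2, on the event of Lemma 1, every comparator $\pi$ and every choice of $\mathcal M_1,\dots,\mathcal M_T$ satisfy*
$$J(\pi)-J(\widehat\pi)\le\min\Bigg\{\sum_{t=1}^T\mathbb E^\pi\big[\zeta_t(X_t,A_t)\big],\ \ \sum_{t=1}^T\mathbb E^\pi\big[\kappa_t(A_t)\mathbf 1\{X_t>0\}\big]+5\omega\Bigg\}.$$
*If all the chosen blocks are single prices, $5\omega$ may be replaced by $3\omega$.*

The algorithm does not need to know $\mathcal M_t$ or $\omega$. If it is restricted to single-price blocks, it returns a deterministic policy, and the theorem holds for such blocks.

The first bound implies (2). Choose $I=\{a^u\}$ if $N_t(\{a^u\})\ge\iota$, and $I=\emptyset$ otherwise. With the conventions of (2), this gives
$$\zeta_t(x,a)\le\sum_{d\le x}\big[p_t(d|a^l)-p_t(d|a^u)\big]+19x\sqrt{\iota/N_t(\{a^u\})}.$$
The failure probability in BWQ is at least $T/N$, and $\delta=T/N$ gives $\iota=\log(4BN^3)$. This is $O(\log N)$ in their setting of fixed $L$.

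The second bound is controlled by distances between prices.

**Proposition 2.** *(i) If $\mathcal M_t$ contains a block $I\subseteq[a-h,a]$, then, with $z=\iota/N_t(I)$,*
$$\kappa_t(a)\le h\,m_t(a)+6\sqrt{Bm_t(a)z}+13Bz.$$

*(ii) Suppose that $\mathcal M_t$ consists of single prices, including $\min\mathcal A$ and $1$, with consecutive gaps at most $h$. Suppose also that $m_t$ extends to a $C^2$ function on $[\min\mathcal A,1]$ with $2|m_t'|+|m_t''|\le M$. Then*
$$\kappa_t(a)\le Mh^2/8+\max_{I\in\mathcal M_t}e_t(I).$$

### 4.2 Minimax Regret

**Definition 1.** A comparator is *$(h,\gamma)$-covered* if the following holds for every $t$ and every price $a>h$ that it posts, with positive probability, at time $t$ while stock remains: the behavior policy has $\Pr(A_t\in[a-h,a])\ge\gamma$.

For $h>0$, such a comparator may use only prices that are never logged.

**Corollary 1.** *Let $L\le BT$ and $\delta=1/N$. Every $(h,\gamma)$-covered comparator $\pi$ satisfies*
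$$\mathbb E\big[J(\pi)-J(\widehat\pi)\big]\le4hL+23\sqrt{\frac{BLT\iota}{N\gamma}}+5\omega\,\mathbf 1\{h>0\}.$$

Each of the three terms is necessary. In the next theorem, a learning rule may know the behavior policy and may return any randomized, history-dependent policy.

**Theorem 2.** *Let $B\le L\le BT/2$ and $X_1=L$. There is an absolute constant $c_0>0$ with the following properties.*

*(a) Let $0\le h\le1/4$ and $0<\gamma\le1/2$. Over instances with a finite price set and an $(h,\gamma)$-covered optimal policy, every learning rule has worst-case expected regret at least*
$$c_0\min\Big\{L,\ hL+\sqrt{BLT/(N\gamma)}+(B-1)\mathbf 1\{h>0\}\Big\}.$$

*(b) If $\mathcal A=[0,1]$ and the logged prices are independent and uniform, every learning rule has worst-case expected regret at least*
$$c_0\min\Big\{L,\ (BL^2T/N)^{1/3}+B-1\Big\}.$$

*In both cases, Algorithm 1 with $\delta=1/N$ attains the displayed expression, with $N/\iota$ in place of $N$, up to an absolute constant.*

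### 4.3 Comparison of Pessimistic and Opportunistic Methods

Theorem 2 takes a worst case over data distributions. An opportunistic rule might still be much better for a particular one. We now bound this advantage.

Let $\mathcal A=[0,1]$, and suppose that the behavior policy uses a finite set $\mathcal O_t$ of prices at time $t$. Fix the demand laws at these prices. The *identified set* $\mathcal I$ consists of all monotone models $F$, with demand at most $B$, that agree with these laws. Let $\underline J$ be the optimal revenue of a seller who in each period either posts a price in $\mathcal O_t$ or closes. Put
$$\Gamma=\sup_{F\in\mathcal I}J_F^*-\underline J,\qquad\mathcal R=\inf_\pi\sup_{F\in\mathcal I}\big[J_F^*-J_F(\pi)\big],$$
where the infimum is over all randomized, history-dependent policies.

All models in $\mathcal I$ generate the same data. Hence $\mathcal R$ is a lower bound on the worst-case expected regret of every learning rule, at every sample size.

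**Theorem 3.** *For every identified set with $\Gamma>0$,*
$$\frac{\Gamma}{12+2\log_2(BLT/\Gamma^2)}\le\mathcal R\le\Gamma.$$
*Moreover, under any $F\in\mathcal I$, if the event of Lemma 1 holds and every price of every $\mathcal O_t$ is logged, then*
$$J_F^*-J_F(\widehat\pi)\le\Gamma+\sum_{t=1}^T\max_{a\in\mathcal O_t}e_t(\{a\}).$$

The factor is a constant when $BT$ and $\Gamma$ are both of order $L$. Example 3 shows that it is nearly sharp in general.

## 5 Worked Examples

**Example 1 (a sharp drop in demand).** Let $B=1$, $L=T=X_1$ and $\mathcal A=\{1/2,1/2+h,1\}$, with $0<h<1/2$. Prices $1/2$ and $1$ are logged, and demand is $\mathbf 1\{a\le1/2+h\}$. The first term of (2) equals $T$ for every $h$, which exceeds the optimal revenue. As $N\to\infty$, Theorem 1 gives $hT$. This is exactly the limiting worst-case regret of pessimism over the models compatible with the data.

**Example 2 (Poisson demand).** Let $L=B=T$, and let demand be Poisson with mean $2-a$, truncated at $L$. Suppose that the logged prices form a grid of $[0,1]$ with spacing $h$. Bound (2) charges at least $e^{-2}h$ whenever the optimal policy has stock and posts an unlogged price. Proposition 2(ii) applies with $M=3$. Also $\mathbb E(D-b)^+\le\mathbb Ee^{D-b}\le e^{2(e-1)-b}$, so $\omega\le\log T+O(1)$. As $N\to\infty$, Theorem 1 therefore gives regret $O(h^2T+\log T)$.

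**Example 3 (where opportunism helps).** Let $T=3$, $B=L=X_1=2^k$ and $\mathcal O_t=\{0,1\}$. Put $s_x=2^{x-L}$. In periods 1 and 3, demand has the same law at prices $0$ and $1$, and hence at all prices. Choose these laws so that
$$\Pr(X_2=x)=2^{-x},\qquad\Pr(D_3\ge x)=1-s_x\qquad(1\le x\le L).$$
In period 2, demand is $1$ at price $0$ and $0$ at price $1$.

Let $q(u)$ be the period-2 purchase probability at price $1-u$. It is nondecreasing. At inventory $x$, that price gains $q(u)(s_x-u)$ over closing. Thus $\Gamma=\sum_x2^{-x}s_x=L2^{-L}$, and every policy confined to logged prices has worst-case regret at least $\Gamma$.

No price gains more than $q(s_x)s_x$. The policy that posts $1-s_x/L$ in period 2, and $1$ otherwise, therefore has regret at most
$$2^{-L}\sum_{x=1}^L\big[q(s_x)-q(s_{x-k})+1/L\big]\le2^{-L}(k+1).$$
Hence $\Gamma/\mathcal R\ge L/(1+\log_2L)$, while the factor in Theorem 3 is at most $4L+16$. That factor is therefore optimal up to its own logarithm.

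## 6 Discussion

***Coarse price sets.*** Theorems 1 and 2(a) apply to finite price sets, while the lower bound in Theorem 3 uses the prices between the logged ones. When few unlogged candidates exist, opportunism can have a larger advantage. We do not give an instance-wise optimal rule for that case.

***Logarithmic factors and censoring.*** Theorem 2 leaves a logarithmic gap in the sampling term. We have also assumed, as in the main results of BWQ, that demand is fully observed. Proposition 1 involves no data, so an extension to censored sales would mainly require new confidence sets.

## References

Arlotto, A. and Gurvich, I. (2019). Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9.

Bahamou, A., Besbes, O. and Mouchtaki, O. (2024). Fast revenue maximization. arXiv:2407.07316.

Bergemann, D. and Schlag, K. (2008). Pricing without priors. *Journal of the European Economic Association* 6.

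Bian, Z., Wang, L. and Qi, Z. (2024). A tale of two cities: Pessimism and opportunism in offline dynamic pricing. arXiv:2411.08126.

Bulow, J. and Roberts, J. (1989). The simple economics of optimal auctions. *Journal of Political Economy* 97.

Engelen, K., Junges, S., Pérez, G. A. and Suilen, M. (2026). Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.

Feng, Y. and Xiao, B. (2000). A continuous-time yield management model with multiple prices and reversible price changes. *Management Science* 46.

Gallego, G. and van Ryzin, G. (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* 40.

Gundem, K. and Qi, Z. (2025). Offline dynamic inventory and pricing strategy: Addressing censored and dependent demand. arXiv:2504.09831.

Guo, C., Huang, Z., Tang, Z. G. and Zhang, X. (2021). Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *COLT*.

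Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research* 30.

Jin, B., Kesselheim, T., Ma, W. and Singla, S. (2024). Sample complexity of posted pricing for a single item. arXiv:2406.00819.

Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve. *FOCS*.

Manski, C. (2007). Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics* 139.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.

Starr, R. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37.

Vera, A. and Banerjee, S. (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67.

Yin, M. and Wang, Y.-X. (2021). Towards instance-optimal offline reinforcement learning with pessimism. *NeurIPS*.

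# Supplemental Materials

## A Proofs and Auxiliary Lemmas

### A.1 Proof of Proposition 1

**Step 1: virtual values.** Fix $t$. Let $c_0$ be the null option, and let $c_1,\dots,c_n\in\mathcal C_t$ be options at the successive kinks of $\operatorname{env}_{\mathcal C_t}$. Let $\phi_k$ be the slope between $m_{c_{k-1}}$ and $m_{c_k}$. Then $1\ge\phi_1>\dots>\phi_n>0$, and the envelope is constant beyond $m_{c_n}$.

Realize every $D_c$, for $c\in\mathcal C_t\cup\mathcal C_t'$, as its quantile function evaluated at one uniform variable $\xi$. Since the laws are totally ordered, $m_c\le m_{c'}$ implies $D_c\le D_{c'}$. For $j\ge1$, set
$$v_j=\begin{cases}\phi_k,&D_{c_{k-1}}<j\le D_{c_k},\\0,&j>D_{c_n},\end{cases}\qquad\qquad\Phi(s)=\sum_{j\le s}v_j.$$
The $v_j$ are nonincreasing and lie in $[0,1]$. If $m_{c_{k-1}}\le m_c\le m_{c_k}$, then
$$\Phi(D_c)=\sum_{i<k}\phi_i(D_{c_i}-D_{c_{i-1}})+\phi_k(D_c-D_{c_{k-1}}).$$
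If $m_c\ge m_{c_n}$, then $\Phi(D_c)=\Phi(D_{c_n})$. Taking expectations gives
$$\mathbb E\Phi(D_c)=\operatorname{env}_{\mathcal C_t}(m_c)\qquad(c\in\mathcal C_t\cup\mathcal C'_t).\tag{4}$$

**Step 2: the relaxed seller.** Define $W_{T+1}(x)=\min(x,0)$ and
$$W_t^\xi(x)=\max_{0\le s\le b}\{\Phi(s)+W_{t+1}(x-s)\},\qquad W_t=\mathbb EW_t^\xi.$$
Translations, averages and maxima preserve admissibility, so these functions and all the $U_t^{\mathcal C}$ are admissible.

The functions $W_t^\xi$ and $W_t$ are also concave on $\mathbb Z$, by induction. Indeed, let $s_1,s_2$ be optimal at $x-1,x+1$, and use $\lfloor(s_1+s_2)/2\rfloor$ and $\lceil(s_1+s_2)/2\rceil$ at $x$. Concavity of $\Phi$ and $W_{t+1}$ gives $2W_t^\xi(x)\ge W_t^\xi(x-1)+W_t^\xi(x+1)$.

For $c\in\mathcal C_t'$, (4) gives $r_c\le\mathbb E\Phi(D_c\wedge b)+\tau_t$. Also $W_{t+1}(x-D_c)\le W_{t+1}(x-D_c\wedge b)$. Backward induction yields
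$$U_t^{\mathcal C'}\le W_t+\sum_{k\ge t}\tau_k.\tag{5}$$

**Step 3: a one-period comparison.** Put $R=2(b-1)$ and
$$(Kf)(y)=2f(y)-f(y-R)-f(y+R).$$
If $f$ is concave and admissible, then $0\le Kf\le R$.

Fix $t$ and $\xi$, and write $\Delta=\Delta W_{t+1}$, a nonincreasing function. We have
$$\Phi(s)+W_{t+1}(u-s)=W_{t+1}(u)+\sum_{j\le s}\big[v_j-\Delta(u-j+1)\big],$$
and the summands are nonincreasing in $j$. The loss from selling $s$ units at inventory $u$ is therefore
$$\begin{aligned}G_s(u)&:=W_t^\xi(u)-\Phi(s)-W_{t+1}(u-s)\\&=\sum_{j\le s}\big(\Delta(u-j+1)-v_j\big)^++\sum_{s<j\le b}\big(v_j-\Delta(u-j+1)\big)^+.\end{aligned}\tag{6}$$

Let $x$ and $y$ be the inventories of the actual and the relaxed seller, with $|x-y|\le b-1$. Set
$$\lambda_-=\Delta(x),\qquad\lambda_+=\Delta(x-b+1),\qquad\lambda=(\lambda_-+\lambda_+)/2.$$
These numbers do not depend on $\xi$. Define
$$\sigma=\#\{j\le b:v_j>\lambda\},\qquad s=\#\{j\le b:v_j>\Delta(y-j+1)\},$$
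$$\ell=\sum_{j\le b}\big(\min\{v_j-\lambda_-,\ \lambda_+-v_j\}\big)^+.$$
Both counted sets are initial segments of $\{1,\dots,b\}$, and $G_s(y)=0$. We prove three claims.

*(a) The inventories stay close: $|(x-\sigma)-(y-s)|\le b-1$.* This is clear if $\sigma=s$.

If $\sigma<s$, then $\Delta(y-s+1)<v_s\le\lambda\le\Delta(x-b+1)$, so $y-s>x-b$. Thus $(x-\sigma)-(y-s)\le b-1$. The same difference exceeds $x-y\ge-(b-1)$.

If $\sigma>s$, then $\Delta(x)\le\lambda<v_{s+1}\le\Delta(y-s)$, so $y-s<x$. Thus $(y-s)-(x-\sigma)\le b-1$. The same difference exceeds $y-x\ge-(b-1)$.

*(b) The actual seller loses at most $\ell$: $G_\sigma(x)\le\ell$.* For $j\le b$, we have $\Delta(x-j+1)\in[\lambda_-,\lambda_+]$. If $v_j>\lambda$, the $j$th term of $G_\sigma(x)$ in (6) is at most $(\lambda_+-v_j)^+$. Otherwise it is at most $(v_j-\lambda_-)^+$. Because $\lambda$ is the midpoint, this bound equals the $j$th term of $\ell$ in both cases.

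*(c) The curvature rises by at least $\ell$: $(KW_{t+1})(y-s)\ge(KW_t^\xi)(y)+\ell$.* By the definition of $G_s$ and since $G_s(y)=0$,
$$(KW_{t+1})(y-s)-(KW_t^\xi)(y)=G_s(y-R)+G_s(y+R).$$
For $1\le j\le b$, we have $y-R-j+1\le x-b+1$ and $y+R-j+1\ge x$. So (6) gives
$$G_s(y-R)\ge\sum_{j\le s}(\lambda_+-v_j)^+,\qquad G_s(y+R)\ge\sum_{s<j\le b}(v_j-\lambda_-)^+.$$
The two right-hand sides add up to at least $\ell$.

**Step 4: induction.** We claim that
$$U_t^{\mathcal C}(x)\ge W_t(x)+(KW_t)(y)-R-\sum_{k\ge t}\tau_k\qquad\text{whenever }|x-y|\le b-1.\tag{7}$$
At $T+1$, this holds because $KW_{T+1}\le R$.

At time $t$, choose $c=c_k$, where $k$ is the number of slopes $\phi_i$ that exceed $\lambda$. This choice does not depend on $\xi$. Since $\lambda\ge0$, we have $D_c=\#\{j:v_j>\lambda\}$, and so $D_c\wedge b=\sigma$. By (4), $r_c=\mathbb E\Phi(D_c)\ge\mathbb E\Phi(\sigma)$. Use first the admissibility of $U^{\mathcal C}_{t+1}$, then (a) and the induction hypothesis, and finally (b) and (c):
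$$\begin{aligned}U_t^{\mathcal C}(x)&\ge\mathbb E\big[\Phi(\sigma)+U_{t+1}^{\mathcal C}(x-\sigma)\big]-\tau_t\\&\ge\mathbb E\big[\Phi(\sigma)+W_{t+1}(x-\sigma)+(KW_{t+1})(y-s)\big]-R-\sum_{k\ge t}\tau_k\\&\ge\mathbb E\big[W_t^\xi(x)-\ell+(KW_t^\xi)(y)+\ell\big]-R-\sum_{k\ge t}\tau_k.\end{aligned}$$
Since $K$ is linear, this is (7). Now take $t=1$ and $y=x$, use $KW_1\ge0$, and combine with (5). ∎

### A.2 Proof of Lemma 1

Fix $t$ and condition on $(A_{i,t})_{i\le N}$. The demands $D_{i,t}$ are then independent, with tails $p_t(\cdot|A_{i,t})$. Fix a block $I$ and a level $d$, and write $p=p_t(d|I)$.

Both $\widehat p_d$ and $\widehat\rho_d$ are averages of independent variables in $[0,1]$ with average variance at most $p$. By Bernstein's inequality, each is within $\sqrt{2pz}+z$ of its mean, except with probability at most $2e^{-\iota}$. There are at most $N^2$ blocks per period, so all these bounds hold together with probability at least $1-\delta$.

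On this event, solving $|\widehat p_d-p|\le\sqrt{2pz}+z$ gives
$$\sqrt{\widehat p_d}\le\sqrt p+\sqrt z,\qquad\sqrt p\le\sqrt{\widehat p_d}+2\sqrt z.$$
The second inequality shows that $\theta_t(I)\in\Omega_t(I)$. The first shows that, for any $\theta\in\Omega_t(I)$, both $p_d$ and $\rho_d$ are within $2\sqrt{2pz}+(5+\sqrt2)z$ of their true values. By (1), every admissible $V$ then satisfies
$$\big|(\mathcal B^\theta V)(x)-(\mathcal B^{\theta_t(I)}V)(x)\big|\le e_t(I,x).$$

The sets $\Omega_t(I)$ do not depend on $x$, and minima and maxima of admissible functions are admissible. This proves part 1, and the last display proves part 3.

For part 2, we show by backward induction that the value function of $\widehat\pi$ is at least $\widehat V_t$. If $\widehat\pi$ plays a block $I$, use monotonicity of $\mathcal B^{\theta_t(I)}$ and $\theta_t(I)\in\Omega_t(I)$. If it plays $\emptyset$, use monotonicity and $\mathcal B^{\theta_t(1)}\widehat V_{t+1}\ge\widehat V_{t+1}$. ∎

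### A.3 Proof of Theorem 1

By Lemma 1(2), it suffices to bound $J(\pi)-\mathbb E\widehat V_1(X_1)$.

**The first bound.** Let $I$ be $\emptyset$ or a block contained in $[a,1]$. Then $p_t(d|I)\le p_t(d|a)$ and $\rho_t(d|I)\ge a\,p_t(d|I)$. For admissible $V$, (1) gives
$$(\mathcal B^{\theta_t(a)}V)(x)-(\mathcal B^{\theta_t(I)}V)(x)\le a\sum_{d\le x\wedge B}\big[p_t(d|a)-p_t(d|I)\big].\tag{8}$$
With Lemma 1(3), this yields $(\mathcal B^{\theta_t(a)}\widehat V_{t+1})(x)-\widehat V_t(x)\le\zeta_t(x,a)$. Evaluate at $(X_t,A_t)$, take expectations under $\pi$, and sum over $t$. The left side telescopes to $J(\pi)-\mathbb E\widehat V_1(X_1)$.

**The second bound.** Let $P_t$ be the finite set of prices that $\pi$ uses at time $t$. Let $H_t$ consist of the endpoints of the blocks in $\mathcal M_t$ and the prices of $P_t$ that are interior to none of these blocks. Define two further menus, each including the null option:

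- $\mathcal C_t'$ contains, for each $g\in H_t$, the demand law at $g$ with reward $\operatorname{env}_{\mathcal C_t}(m_t(g))$.
- $\mathcal C_t''$ contains, for each $a\in P_t$, the demand law at $a$ with reward $a\,m_t(a)-\kappa_t(a)=\operatorname{env}_{\mathcal C_{t,a}}(m_t(a))$.

The blocks are disjoint, and no price of $H_t$ is interior to one. By Assumption 2, the laws in $\mathcal C_t\cup\mathcal C_t'$ are totally ordered. Proposition 1, with the minimizing $b$ in (3), gives $U_1^{\mathcal C'}\le U_1^{\mathcal C}+2\omega$.

The laws in $\mathcal C_t'\cup\mathcal C_t''$ are also totally ordered. To apply the proposition again, we need
$$\operatorname{env}_{\mathcal C_{t,a}}(m_t(a))\le\operatorname{env}_{\mathcal C_t'}(m_t(a))\qquad(a\in P_t).$$
This is immediate for $a\in H_t$. Otherwise $a$ is interior to a block $[l,u]$. No option of $\mathcal C_{t,a}$ has mean strictly between $m_t(u)$ and $m_t(l)$. Hence $\operatorname{env}_{\mathcal C_{t,a}}$ is affine on $[m_t(u),m_t(l)]$, an interval that contains $m_t(a)$. At both endpoints,
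$$\operatorname{env}_{\mathcal C_t'}\ge\operatorname{env}_{\mathcal C_t}\ge\operatorname{env}_{\mathcal C_{t,a}},$$
so concavity of $\operatorname{env}_{\mathcal C_t'}$ gives the required inequality. Therefore
$$U_1^{\mathcal C''}\le U_1^{\mathcal C}+4\omega.\tag{9}$$
If all blocks are single prices, Proposition 1 applies directly to $\mathcal C$ and $\mathcal C''$, and (9) holds with $2\omega$.

Next we compare $U^{\mathcal C}$ with $\widehat V$. Extend $\widehat V_t$ by $\widehat V_t(x)=x$ for $x<0$. For $x\ge0$, $a\le1$ and any demand $d$,
$$ad+\widehat V_{t+1}(x-d)\le a(d\wedge x)+\widehat V_{t+1}((x-d)^+).$$
By Lemma 1(3), it follows that $r_c+\mathbb E\widehat V_{t+1}(x-D_c)\le\widehat V_t(x)$ for all $c\in\mathcal C_t$ and $0\le x\le L$. For $x<0$, the same inequality follows from $r_c\le m_c$. Backward induction gives
$$U_1^{\mathcal C}(x)\le\widehat V_1(x)\qquad(x\le L).\tag{10}$$

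Finally, in the problem with menus $\mathcal C''$, follow $\pi$ while the inventory is positive and use the null option afterwards. The expected sum of rewards is at least
$$J(\pi)-\sum_t\mathbb E^\pi\big[\kappa_t(A_t)\mathbf 1\{X_t>0\}\big].$$
Overselling occurs in at most one period, which starts with at least one unit. The terminal penalty is thus at most $b-1+\sum_t(D_t-b)^+$, and its mean is at most $\omega$. Hence
$$J(\pi)\le\mathbb EU_1^{\mathcal C''}(X_1)+\sum_t\mathbb E^\pi\big[\kappa_t(A_t)\mathbf 1\{X_t>0\}\big]+\omega.$$
Combining this with (9) and (10) completes the proof. ∎

### A.4 Proofs of Proposition 2 and Corollary 1

*Proposition 2(i).* If $m_t(a)=0$, then $\kappa_t(a)=0$. Otherwise, put weight $w=m_t(a)/m_t(I)\le1$ on $I$ and the rest on the null option. Since $r_t(I)\ge(a-h)m_t(I)$,
$$\kappa_t(a)\le h\,m_t(a)+w\,e_t(I)\le h\,m_t(a)+6\sqrt{Bm_t(a)z}+13Bz.$$

*Proposition 2(ii).* Let $\lambda\in[0,1]$ be the right derivative of $\operatorname{env}_{\mathcal C_t}$ at $m_t(a)$. For each $\{g\}\in\mathcal M_t$, concavity gives
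$$g\,m_t(g)-e_t(\{g\})\le\operatorname{env}_{\mathcal C_t}(m_t(a))+\lambda\big(m_t(g)-m_t(a)\big).$$
Thus $\kappa_t(a)\le f(a)-f(g)+e_t(\{g\})$, where $f(u)=(u-\lambda)m_t(u)$. Since $|f''|\le M$, the error bound for linear interpolation shows that one of the neighbors $g$ of $a$ has $f(g)\ge f(a)-Mh^2/8$. ∎

*Corollary 1.* Put $S=\sqrt{BLT\iota/(N\gamma)}$. Revenue is at most $L$, so we may assume $S<L/3$. Since $L\le BT$, this implies $N\gamma>9\iota$.

For each $t$, go through the prices $a$ of Definition 1 in increasing order. Keep the window $[a-h,a]$ if it is disjoint from those already kept. Each such $a$ then has a kept window inside $[a-2h,a]$, and at most $1/\gamma\le N$ windows are kept.

By the Chernoff bound, every kept window contains at least $N\gamma/2$ observations, except with total probability at most $TNe^{-N\gamma/8}\le1/N$. Let $\mathcal M_t$ consist of the blocks spanned by the observations in the kept windows. With $\bar z=2\iota/(N\gamma)$, Proposition 2(i) gives
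$$\kappa_t(a)\le2h\,m_t(a)+6\sqrt{Bm_t(a)\bar z}+13B\bar z.$$
For $a\le h$, the same bound follows from $\kappa_t(a)\le a\,m_t(a)$.

The total demand in periods that start with positive stock is at most $L+B-1\le2L$. So $\sum_t\mathbb E^\pi[m_t(A_t)\mathbf 1\{X_t>0\}]\le2L$. By Cauchy–Schwarz, Theorem 1 bounds the loss by
$$4hL+12S+26S^2/L+5\omega\le4hL+21S+5\omega.$$
If $h=0$, use instead the first bound of Theorem 1, with $\zeta_t(x,a)\le e_t(\{a\})\mathbf 1\{x>0\}$ for $a>0$ and $\zeta_t(x,0)=0$. The same calculation gives $21S$. The two failure events add at most $2L/N\le2S$. ∎

### A.5 Proof of Theorem 2

The upper bound in (a) follows from Corollary 1 and the trivial bound $L$. In (b), every comparator is $(h,h)$-covered for each $h\in(0,1]$. Apply the corollary with $h=(BT\iota/(LN))^{1/3}$ if this number is at most $1$, and use the trivial bound otherwise.

For the lower bounds, it suffices to treat each term separately. Put $k=\lfloor L/B\rfloor$, so that $1\le k\le T/2$ and $L/2\le kB\le L$.

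**The term $hL$.** Let $h>0$ and $\mathcal A=\{1/2,1/2+h,1\}$. Log $1/2$ and $1$ with equal probabilities. Demand is $B\,\mathbf 1\{a\le v_t\}$ for $t\le k$, and zero afterwards. The $v_t$ are independent, equal to $1/2+h$ with probability $1/(1+2h)$ and to $1/2$ otherwise.

Inventory never binds, so posting $v_t$ for $t\le k$ and $1$ afterwards is optimal. This policy is $(h,\gamma)$-covered. The data and the earlier sales are independent of $v_t$, so a learner earns at most $B/2$ in expectation in each of the first $k$ periods. Her average regret is at least $kBh/(1+2h)\ge hL/3$.

**The term $B-1$.** Let $B\ge2$, $h>0$ and $q=\lfloor B/2\rfloor$. Add the price $1/2+h/2$, and keep the same logging policy. Draw $v$ uniformly from $\{1/2+h/2,\,1/2+h\}$. Demand is as follows.

- In the first $T-2$ periods it is deterministic, does not depend on price, and totals $L-B$. This is possible because $L\le B(T-1)$.
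- In period $T-1$ it is $B$ for $a<v$, $B-q$ for $a=v$, and $0$ for $a>v$.
- In period $T$ it is $q$ at every price.

In the last two periods, posting $v$ and then $1$ earns $v(B-q)+q$. A price below $v$ leads to at most $vB$, and a price above $v$ to at most $q$. Since $v\in[1/2,3/4]$, missing $v$ costs at least $q/4\ge(B-1)/8$. The optimal policy uses only $v$ and $1$, so it is covered.

In (a), the data do not depend on $v$, and the learner misses with probability at least $1/2$. In (b), use the same demands on $[0,1]$ with $h=1/(4N)$. The two data laws are then within total variation $Nh/2=1/8$, so she misses with probability at least $7/16$.

**The sampling term.** Let $p=k/(8T)\le1/16$ and $\epsilon\in(0,1/4]$. Draw $\sigma$ uniformly from $\{0,1\}^T$. Demand equals $B$ with probability
$$q_t(a)=p\big(1-4\epsilon\,\sigma_t\mathbf 1\{a>1-\epsilon\}\big),$$
and is zero otherwise.

In (a), take $\mathcal A=\{1-\epsilon,1\}$ and log price $1$ independently with probability $\gamma$. Every comparator is then covered. Put $n=N\gamma$ in (a) and $n=N\epsilon$ in (b), and choose the largest $\epsilon\le1/4$ with $np\epsilon^2\le1/36$.

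The Kullback–Leibler divergence between the data laws for $\sigma_t=1$ and $\sigma_t=0$, with the other coordinates fixed, is at most
$$n\,\frac{(4p\epsilon)^2}{p(1-p)}\le18np\epsilon^2\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

In the selling season, realize the demands so that $D_t\le BZ_t$, where the arrivals $Z_t$ are independent Bernoulli$(p)$ variables. Let $E_t$ be the event that fewer than $k/2$ arrivals precede $t$. It is independent of the data, and Markov's inequality gives $\Pr(E_t)\ge3/4$. On $E_t$, the inventory $x=X_t$ satisfies $x-B\ge B\lfloor k/2\rfloor$. The optimal action values there are
$$Q_t^*(x,a)=V_{t+1}^*(x)+Bq_t(a)(a-\lambda),\qquad\lambda=\frac{V_{t+1}^*(x)-V_{t+1}^*(x-B)}{B}.$$

A seller with $x-B$ units can copy the prices of a seller with $x$ units. She loses at most $B$, and only if more than $\lfloor k/2\rfloor$ arrivals remain. Markov's inequality therefore gives $\lambda\le1/4$.

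If $\sigma_t=0$, a price $a\le1-\epsilon$ has action value at least $Bp\epsilon$ below that of price $1$. If $\sigma_t=1$, a price $a>1-\epsilon$ falls short of price $1-\epsilon$ by at least
$$Bp\epsilon\,[4(1-\lambda)-1]\ge2Bp\epsilon.$$
Given $E_t$ and the other coordinates of $\sigma$, the price $A_t$ depends on $\sigma_t$ only through the data. It is therefore on the wrong side of $1-\epsilon$ with conditional probability at least $1/4$.

The regret equals $\sum_t\mathbb E[V_t^*(X_t)-Q_t^*(X_t,A_t)]$, a sum of nonnegative terms. Its average over $\sigma$ is thus at least
$$\frac3{16}\,TBp\epsilon\ge\frac3{256}\,L\epsilon.$$
Since $p\le L/(8BT)$, the quantity $L\epsilon$ is at least a constant times $\min\{L,\sqrt{BLT/(N\gamma)}\}$ in (a), and at least a constant times $\min\{L,(BL^2T/N)^{1/3}\}$ in (b). ∎

### A.6 Proof of Theorem 3

**Upper bounds.** Let $\underline V_t$ be the value functions of the restricted problem that defines $\underline J$. They are admissible. Take an optimal policy for that problem, and post price $1$ whenever it closes. This earns at least $\underline J$ in every $F\in\mathcal I$, so $\mathcal R\le\Gamma$.

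Lemma 1(3) and induction give $\widehat V_1\ge\underline V_1-\sum_t\max_{a\in\mathcal O_t}e_t(\{a\})$. With Lemma 1(2), this proves the finite-sample statement.

**A family of priors.** If $0\notin\mathcal O_t$, adjoin it with demand identically $B$. If $1\notin\mathcal O_t$, adjoin it with demand identically $0$. The resulting prices divide $[0,1]$ into gaps $[l,u]$, with endpoint laws $P^l$ and $P^u$.

For a scale $\eta>0$, draw independent uniform variables $\xi_1,\dots,\xi_T$ on $(0,1)$. In each gap of period $t$, put
$$v=u-(u-l)\min\{1,\eta\xi_t\}.$$
Assign the law $P^l$ to prices in $[l,v]$ and the law $P^u$ to prices in $(v,u]$. Every model so obtained lies in $\mathcal I$.

Let $M_\eta$ be the averaged model. In it, the price $a=u-\alpha(u-l)$, with $0<\alpha<1$, has law $P^l$ with probability $\min\{1,\alpha/\eta\}$, and law $P^u$ otherwise. Write $g(\eta)=J^*_{M_\eta}$.

The history before $t$ is independent of $\xi_t$. The prior-averaged revenue of any policy therefore equals its revenue in $M_\eta$. Consequently, if an *informed* seller, who knows the $\xi_t$, can earn $Y$ on average, then
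$$Y\le g(\eta)+\mathcal R.\tag{11}$$

**Step 1: $g(\eta/2)\le g(\eta)+\mathcal R$.** An informed seller at scale $\eta$ can imitate any comparator for $M_{\eta/2}$. If the comparator posts an endpoint, she does the same. If it posts $a=u-\alpha(u-l)$, let $q=\min\{1,2\alpha/\eta\}$. She posts $v$ when $\xi_t\le q$, and $u$ otherwise.

Her demand has law $qP^l+(1-q)P^u$, exactly as at price $a$ in $M_{\eta/2}$. Given $\xi_t\le q$, her demand is independent of $v$, and
$$\mathbb E[v\mid\xi_t\le q]\ge u-(u-l)\eta q/2\ge a.$$
In the other case her price is $u\ge a$. She thus has the same inventory transitions and at least the same expected rewards. Now apply (11).

**Step 2: $g(\eta)\le\underline J+BT/\eta$.** In $M_\eta$, the mean demand at a price inside a gap exceeds the mean at $u$ by at most $B/\eta$. By the calculation in (8), replacing that price by $u$ lowers the Bellman operator by at most $B/\eta$ on admissible functions. An adjoined price $0$ is no better than closing, and an adjoined price $1$ is the same as closing. Backward induction proves the claim.

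**Step 3: $J_F^*\le g(\eta)+\mathcal R+\eta L$ for all $F\in\mathcal I$ and $\eta\le1$.** Fix $\varepsilon\in(0,1)$. We modify the prior by inserting a compressed copy of $F$ just above $v$. For $s\in(0,1]$, give the price $v+\varepsilon s(u-v)$ the law that $F$ gives to $l+s(u-l)$. These laws decrease in $s$ and lie between $P^l$ and $P^u$, so the modified models still belong to $\mathcal I$.

Each $a\in(l,u]$ now has a counterpart with the demand law of $a$ under $F$, at a price of at least $v\ge a-\eta$. Price $0$ is never better than price $1$, so comparators for $F$ need not use it. An informed seller can therefore imitate these comparators and lose at most $\eta L$.

The law at a fixed price $u-\alpha(u-l)$ is modified only if $(1-\varepsilon)\eta\xi_t\le\alpha<\eta\xi_t$. This event has probability at most $\varepsilon$. The new averaged model is thus within total variation $\varepsilon$ of $M_\eta$ at every period and price, and its optimal revenue is at most $g(\eta)+\varepsilon TL$. Apply the argument for (11) and let $\varepsilon\to0$.

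**Conclusion.** Use Step 3, then Step 1 a total of $j$ times, and then Step 2 at scale $2^j\eta$. This gives
$$\Gamma\le(j+1)\mathcal R+\eta L+\frac{BT}{2^j\eta}.$$
Since $\Gamma\le\min\{L,BT\}$, we may take $\eta=\Gamma/(4L)\le1$ and $j=\lceil\log_2(16BLT/\Gamma^2)\rceil$. Each of the last two terms is then at most $\Gamma/4$. Hence
$$\Gamma\le2(j+1)\mathcal R\le\big(12+2\log_2(BLT/\Gamma^2)\big)\mathcal R.\qquad∎$$
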